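# Sharp Bounds for Causal Sensitivity Analysis under General Confounding Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal sensitivity analysis bounds a causal effect when treatments depend on unobserved confounders of limited strength. Explicit sharp bounds are known for a short list of graphs, while general graphs lead to nonconvex optimization problems. In this paper, we derive sharp bounds in closed form when continuous covariates, mediators, and outcomes are confounded with each other in an arbitrary pattern. The bounds come from one backward pass that mixes distributions at confounded variables, averages quantile functions at the other variables, and shifts quantiles at treatments. They allow for time-varying treatments, are valid in every graph, and are sharp under a simple graphical condition. The condition holds whenever the graph has no exclusion restrictions and the unobserved causes of the treatments form one node. For average treatment effects in graphs without exclusion restrictions, we prove that the condition is also necessary. Sharpness rests on a structural theorem: under any sensitivity model for the treatments, every graph has exactly the same identified sets as an explicit closure of that graph. Finally, for a single treatment and under the same condition, we reduce the whole problem to the textbook problem without mediators.

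## 1 Introduction

Treatment decisions in observational data usually depend on information that the analyst does not have. ***Causal sensitivity analysis*** limits how strongly such unobserved confounders may affect the treatment and computes the range of causal effects that remain possible. The range is *sharp* if it cannot be narrowed without further assumptions.

Under the marginal sensitivity model (MSM) [1], Dorn and Guo [2] found sharp bounds for one binary treatment. Frauen, Melnychuk, and Feuerriegel [3] sought one framework for many settings and introduced the generalized MSM (GMSM). They excluded confounding between mediators and the outcome. They also left open sharpness for time-varying treatments and the extension to other sensitivity models. Later work has added further settings one at a time.

A study, however, comes with its own graph. A drug may act through several biomarkers. Some of these share hidden causes with the prescription, and others share hidden causes only with each other or with the outcome. Independence between the hidden causes makes the bounding problem nonconvex. With continuous variables, it is also infinite-dimensional.

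**Contributions:** We show that, in a large class of graphs, continuity removes this difficulty.

1. We prove that every graph has the same identified sets as its *closure*, in which variables inherit observed and unobserved parents from certain continuous ancestors (Theorem 1).
2. We give closed-form GMSM bounds for time-varying treatments. They are valid in all graphs and sharp in all *linked* graphs, which allow for any confounding pattern among continuous covariates, mediators, and outcomes (Theorem 2). This is our main result.
3. For one treatment of any type, we reduce sensitivity analysis in a linked graph to the problem without mediators. The reduction does not depend on the sensitivity model (Theorem 3).
4. We show that being linked is the exact criterion for sharpness of our bounds on average treatment effects, among graphs with continuous variables and no exclusion restrictions (Theorem 4).

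## 2 Related work

**Sharp sensitivity bounds:** Besides the MSM [2, 3], bounds for a single treatment have been studied under Rosenbaum's model [4], the continuous MSM [5], and $f$-sensitivity models [6]. A neural method covers several such models [7]. For time-varying treatments, Tan [8] expressed sharp bounds as convex programs when no confounding structure is assumed. This corresponds to the case of Theorem 2 in which one confounder affects all variables. Dynamic programs are available under other assumptions, such as memoryless confounding [9, 10], and instruments are treated in [11].

**Bounds in general graphs:** For discrete variables, sharp bounds and sensitivity curves solve polynomial programs [12, 13]. Bellot [14] characterizes when one linear program suffices, for graphs with at most two hidden causes per confounded component. For continuous variables, recent guarantees rely on Lipschitz assumptions [15, 16].

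**Ideas that we build on:** Gunsilius [17] proved Pearl's conjecture that an instrument is untestable when the treatment is continuous, by making the treatment encode the instrument. Our closure adapts the maximal arid projection [18]. Evans [19] showed that variables adjacent in this projection can be made equal while all others are independent noise. We use his parity construction, which is related to the hedge construction [20] and to Chaum's protocol [21]. The new step is to run it inside an arbitrary causal model without changing the data, the propensities, or the effects of interventions. Hiding a message without changing a distribution is known as perfectly secure steganography [22]. Finally, quantile averaging is the comonotonic bound of risk theory [23], and our rank process resembles the risk levels in [24].

**Research gap:** To the best of our knowledge, no previous result gives explicit sharp sensitivity bounds when the confounding pattern among covariates, mediators, and outcomes is arbitrary.

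## 3 Sensitivity analysis with general confounding structures

**Notation:** The observed variables $\mathbf V=(V_1,\dots,V_n)$ are real-valued and causally ordered. Vectors are covered by a Borel identification with real numbers. We write $H_j=(V_1,\dots,V_{j-1})$ for the history, $\mathbb P$ for the observational distribution, and $\mathbb P_j(\cdot\mid h)$ for a fixed version of the law of $V_j$ given $H_j=h$. All maps and kernels are Borel.

### 3.1 Problem setup

A *graph* $\mathcal G$ is a directed acyclic graph on $\mathbf V$ and finitely many latent root nodes $\mathbf U$, consistent with the order of $\mathbf V$. It is *complete* if $V_i\to V_j$ for all $i<j$. A complete graph has no exclusion restrictions between observed variables, but its latent structure is arbitrary.

We fix two disjoint index sets: the treatments $\mathcal A$ and the *continuous* variables $\mathcal C$. Variables outside $\mathcal C$, including treatments, may have any type.

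**Definition 1.** A *structural causal model (SCM)* $\mathcal M$ on $\mathcal G$ consists of independent latents with values in standard Borel spaces and, for each $V_j$, a probability kernel $p_j(\cdot\mid \mathit{pa}_j)$ given its observed and latent parents. For $j\in\mathcal C$, this kernel has no atoms.

Accordingly, we assume that $\mathbb P_j(\cdot\mid h)$ has no atoms for $j\in\mathcal C$. A *regime* $g$ replaces the kernel of each treatment $V_j$ by a kernel that depends only on $H_j$. For an outcome $Y=\varphi(\mathbf V)\in[0,1]$, the causal effect of interest is
$$Q(g,\mathcal M)=\mathbb E_g[Y].$$
Indicator outcomes give interventional distribution functions.

### 3.2 Causal sensitivity analysis

For $j\in\mathcal A$, the random distribution $\pi_j=p_j(\cdot\mid\mathit{pa}_j)$ is the *full propensity score*.

**Definition 2 (Sensitivity model).** A *sensitivity model* is any restriction on the observational joint law of $(\mathbf V,(\pi_j)_{j\in\mathcal A})$. An SCM is *compatible* if it satisfies the restriction and induces $\mathbb P$. The values of a causal quantity over all compatible SCMs form its *identified set*. The *sharp bounds* $Q^+(g)$ and $Q^-(g)$ are the supremum and infimum of the identified set of $Q(g,\cdot)$.

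**Definition 3 (GMSM).** For discrete treatments and given functions $0\le s_j^-\le1\le s_j^+$, the GMSM requires almost surely that
$$s_j^-(a,H_j)\le\frac{\pi_j(a)}{\mathbb P_j(a\mid H_j)}\le s_j^+(a,H_j)\qquad\text{whenever }\mathbb P_j(a\mid H_j)>0. \tag{1}$$
The MSM with parameter $\Gamma\ge1$ is the case $s_j^\pm=1/(p+\Gamma^{\mp1}(1-p))$, where $p=\mathbb P_j(a\mid h)$.

By Bayes' rule, Eq. (1) bounds the shift in the distribution of all latents together. It agrees with [3] for one treatment with one latent parent. With several latent parents, [3] constrains each of them separately, which is a different model.

### 3.3 Confounded variables and the closure of a graph

A *confounding path* is a sequence of observed variables in which consecutive members share a latent parent.

**Definition 4.** A non-treatment variable $V_j$ is *confounded* if a confounding path within $\{V_1,\dots,V_j\}$ joins it to a treatment. Otherwise it is *clean*. We write $\mathcal K$ for the indices of the confounded variables.

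**Definition 5 (Closure).** The *relay set* $R(j)$ is the largest set with $j\in R(j)\subseteq\mathcal C\cup\{j\}$ in which every member has both a directed path and a confounding path to $V_j$ inside the set. The *closure* $\bar{\mathcal G}$ gives $V_j$ all observed and latent parents of all members of $R(j)$.

The defining property is preserved under unions, so $R(j)$ exists. It is found in polynomial time by repeatedly deleting members of $\mathcal C\cup\{j\}$ that lack one of the two paths.

**Definition 6 (Linked graph).** $\mathcal G$ is *linked* if $\bar{\mathcal G}$ is complete and, in $\bar{\mathcal G}$, some latent $U_0$ is a parent of all treatments and all confounded variables.

**Example 1 (Arbitrary confounding among non-treatment variables).** Let $\mathcal G$ be complete and let all non-treatment variables be continuous. Collect the unobserved causes of the treatments in one node $U_0$, which is the only latent parent of each treatment. The other children of $U_0$ and all other latents are arbitrary. Then $\mathcal G$ is linked. To see this, follow a confounding path from a confounded $V_j$ to the first treatment on it. The variables before that treatment lie in $R(j)$, and the last of them is a child of $U_0$.

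**Example 2 (Short memory).** Consider continuous states $S_0,\dots,S_\ell$ and treatments $A_0,\dots,A_{\ell-1}$, with edges $S_t\to A_t$ and $(S_t,A_t)\to S_{t+1}$. Let each latent $U_t$ affect only $S_t$, $A_t$, and $S_{t+1}$. Every relay set contains all earlier states. Hence this sparse graph is linked.

## 4 Bounding causal effects

We first pass to the closure (Sec. 4.1) and then derive the bounds (Sec. 4.2). Other sensitivity models and effect differences follow in Sec. 4.3.

### 4.1 Passing to the closure

For intuition, consider the complete graph on $(A,M,Y)$ with latents $A\leftarrow U_1\to M\leftarrow U_2\to Y$. Since $U_1$ is not a parent of $Y$, one might expect less bias than under direct confounding. But suppose that $M$ is continuous and $U_2$ contains a random key. Then $M$ can store $U_1$ in its fine digits, encrypted with the key. An observer sees only noise, while $Y$ knows the key and recovers $U_1$. The following theorem shows that this can be done exactly, in every graph.

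**Theorem 1.** *Fix a graph $\mathcal G$ and countably many regimes. For every SCM on $\bar{\mathcal G}$, there is an SCM on $\mathcal G$ with the same observational law of $(\mathbf V,(\pi_j)_{j\in\mathcal A})$ and the same law of $\mathbf V$ under each of the regimes. Hence, for every $\mathbb P$ and every sensitivity model, $\mathcal G$ and $\bar{\mathcal G}$ have the same joint identified set for these interventional laws.*

*Proof.* See Appendix A.1. ∎

### 4.2 Closed-form bounds under the GMSM

Let the treatments be discrete and let $g$ be deterministic. For $j\in\mathcal A$ and a history $h$, we abbreviate $a=g_j(h)$, $p=\mathbb P_j(a\mid h)$, and $s^\pm=s_j^\pm(a,h)$. We assume $p>0$ and $s^-\ge s_0$ for a constant $s_0>0$. Without loss of generality, $s^+\le1/p$. Define
$$\psi_{j,h}(\tau)=\min\{s^+\tau,\;1-s^-(1-\tau)\},\qquad \tau\in[0,1]. \tag{2}$$
Composing a quantile function with $\psi_{j,h}$ gives the maximal right shift of [3].

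The usual g-formula propagates a conditional mean backward in time. We propagate a distribution $\nu_j(h)$ with quantile function $q_j(h,\cdot)$. It describes the worst-case variation of the expected outcome across values of the confounders behind past treatments. Variation at a confounded variable can be attributed to these confounders, so we keep it. Variation at a clean variable cannot, so we average it out.

> **Algorithm 1: Sensitivity analysis in a general graph**
>
> Set $q_{n+1}(\mathbf v,\tau)=\varphi(\mathbf v)$. For $j=n,\dots,1$:
>
> - If $V_j$ is confounded, *mix distributions*: $\nu_j(h)=\int\nu_{j+1}(h,w)\,\mathbb P_j(\mathrm dw\mid h)$.
> - If $V_j$ is clean, *average quantiles*: $q_j(h,\tau)=\int q_{j+1}(h,w,\tau)\,\mathbb P_j(\mathrm dw\mid h)$.
> - If $V_j$ is a treatment, *shift*: $q_j(h,\tau)=q_{j+1}(h,g_j(h),\psi_{j,h}(\tau))$.
>
> Return $B^+(g)=\int_0^1q_1(\tau)\,\mathrm d\tau$.

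The lower bound $B^-(g)$ uses $1-\psi_{j,h}(1-\tau)$ in place of $\psi_{j,h}(\tau)$.

For sharpness, the other treatment values must be able to absorb a change in the probability of $a$. We require, for all $j\in\mathcal A$ and $h$, that
$$s_j^-(a',h)\le\frac{1-p\,s^\pm}{1-p}\le s_j^+(a',h)\qquad\text{for all }a'\ne a\text{ with }\mathbb P_j(a'\mid h)>0. \tag{3}$$
The MSM satisfies Eq. (3) for any number of treatment values. Indeed, the middle terms are the MSM limits for a value of probability $1-p$, and these limits widen as the probability decreases.

**Theorem 2.** *Under the GMSM, the following holds.*

*(a) In every graph, every compatible SCM satisfies $B^-(g)\le Q(g,\mathcal M)\le B^+(g)$.*

*(b) If $\mathcal G$ is linked and Eq. (3) holds, then*
$$Q^+(g)=B^+(g)\quad\text{and}\quad Q^-(g)=B^-(g),$$
*and every value strictly between the bounds is attained.*

*Proof.* See Appendix A.2. ∎

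Part (a) does not use continuity. The sharp bounds in part (b) therefore stay the same if Definition 1 allows kernels with atoms. Only the observed conditionals $\mathbb P_j$, $j\in\mathcal C$, must be atomless.

### 4.3 Other sensitivity models and effect differences

Now let $A=V_t$ be the only treatment, of any type, and let $X=H_t$. Run Algorithm 1 until just before the treatment step, and call the result $\nu_{x,a}=\nu_{t+1}(x,a)$. This distribution does not depend on the sensitivity model.

The *basic problem* has observed variables $(X,A,\tilde Y)$, where $(X,A)\sim\mathbb P$ and $\tilde Y\in[0,1]$ has law $\nu_{x,a}$ given $(x,a)$. Its graph is complete and has one latent parent of all variables. No continuity is imposed.

Let $\mathcal I$ be the identified set of the function $(x,a)\mapsto\mathbb E[Y\mid x,do(A=a)]$ in $\mathcal G$. Let $\mathcal I_0$ be the corresponding set for $\tilde Y$ in the basic problem. We view both as subsets of $L^1(\mathbb P^{X,A})$.

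**Theorem 3.** *Consider any sensitivity model that restricts only the law of $(X,\pi_t)$ and implies overlap, that is, $\mathbb P_t(\cdot\mid X)\ll\pi_t$ almost surely. Then $\mathcal I\subseteq\mathcal I_0$ in every graph. If $\mathcal G$ is linked, then $\mathcal I$ is dense in $\mathcal I_0$.*

*Proof.* See Appendix A.3. ∎

Thus, any sharp bound on an average effect or policy value in the basic problem transfers to all linked graphs, provided the target is continuous in $L^1$. This applies to the models in [4, 5, 6] when they are stated through the full propensity score with overlap.

The next result shows that the graphical condition cannot be weakened for average treatment effects.

**Theorem 4.** *Let $\mathcal G$ be complete, with one binary treatment that has a latent parent and with all other variables continuous. Fix the MSM with $\Gamma>1$. The following are equivalent.*

*(i) $\mathcal G$ is linked.*

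*(ii) For all $\varphi$ and all $\mathbb P$ with $0<\mathbb P_t(1\mid X)<1$, the sharp upper bound on $Q(1,\mathcal M)-Q(0,\mathcal M)$ equals $B^+(1)-B^-(0)$.*

*Proof.* See Appendix A.4. ∎

## 5 Illustrations

**Linear Gaussian data:** Theorem 2 extends to integrable outcomes (Appendix A.2). Consider one treatment, followed by variables that satisfy a linear Gaussian recursion given $(x,a)$. Write $Y=\mathbb E[Y\mid x,a]+\sum_{j>t}\varepsilon_j$, where $\varepsilon_j\sim\mathcal N(0,\sigma_j^2)$ is the contribution of the innovation of $V_j$. Mixing adds $\sigma_j^2$ to the variance, and quantile averaging adds nothing. In a linked graph, the sharp MSM bounds are therefore the averages over $x$ of
$$\mathbb E[Y\mid x,a]\;\pm\;(1-p)(\Gamma-\Gamma^{-1})\,\Phi'\!\Big(\Phi^{-1}\big(\tfrac{\Gamma}{1+\Gamma}\big)\Big)\sqrt{\textstyle\sum_{j\in\mathcal K}\sigma_j^2},$$
where $\Phi$ is the standard normal distribution function. Ignoring the graph [2] gives the same expression with a sum over all $j>t$. If the confounded variables account for a quarter of the variance, the graph halves the interval.

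**Short memory is as harmful as unlimited memory:** In Example 2, the closure is complete and $U_0$ is a parent of every variable. By Theorem 1, the identified sets equal those of a model with full history dependence and one permanent confounder. This holds for every sensitivity model, even if the observed process is Markov. Allowing each confounder to affect two consecutive states thus removes the entire benefit of assuming memoryless confounding.

**The role of continuity:** In the graph of Sec. 4.1, a continuous $M$ gives the same bounds as direct confounding of $A$, $M$, and $Y$. If $M$ is constant, the effect is point identified. Some assumption on the variables along a confounding path is therefore unavoidable.

## 6 Discussion

**Assumptions:** Our sharpness statements are nonparametric. The SCMs in Theorem 1 have irregular kernels and need not be faithful to the graph. Smoothness assumptions, or sensitivity constraints on non-treatment variables, may give narrower bounds.

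**What remains open:** We do not determine the sharp bounds in graphs that are not linked, such as graphs with instruments. There, Theorem 1 still applies and Algorithm 1 is valid, but it may be conservative. Our closed form uses one constraint per treatment and does not cover the cumulative longitudinal constraint of [3]. We also do not treat cross-world effects or estimation from finite samples.

**Conclusion:** With continuous variables, sensitivity analysis in a linked graph depends on the confounding pattern only through the set of confounded variables. Given this set, one backward pass without any optimization returns the sharp bounds.

## References

[1] Z. Tan. A distributional approach for causal inference using propensity scores. *JASA*, 2006.

[2] J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *JASA*, 2023.

[3] D. Frauen, V. Melnychuk, and S. Feuerriegel. Sharp bounds for generalized causal sensitivity analysis. *NeurIPS*, 2023.

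[4] S. Yadlowsky et al. Bounds on the conditional and average treatment effect with unobserved confounding factors. *Annals of Statistics*, 2022.

[5] A. Jesson et al. Scalable sensitivity and uncertainty analyses for causal-effect estimates of continuous-valued interventions. *NeurIPS*, 2022.

[6] Y. Jin, Z. Ren, and Z. Zhou. Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. Preprint, 2022.

[7] D. Frauen et al. A neural framework for generalized causal sensitivity analysis. *ICLR*, 2024.

[8] Z. Tan. Sensitivity models and bounds under sequential unmeasured confounding in longitudinal studies. arXiv:2308.15725.

[9] D. Bruns-Smith and A. Zhou. Confounding-robust fitted-Q-iteration under observed Markovian marginals. arXiv:2302.00662.

[10] A. Alvarez and S. E. Ferrando. Sharp causal bounds for dynamic treatment regimes. arXiv:2609.06397.

[11] A. Olivas-Martinez and E. Tchetgen Tchetgen. Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.

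[12] G. Duarte et al. An automated approach to causal inference in discrete settings. *JASA*, 2024.

[13] G. Duarte. A general approach for assessing sensitivity to violations of causal assumptions. arXiv:2611.02239.

[14] A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950.

[15] J. Tan, J. Blanchet, and V. Syrgkanis. Consistency of neural causal partial identification. *NeurIPS*, 2024.

[16] J. Zhang. Sharp bounds on continuous treatment effects under unobserved confounding. arXiv:2610.33278.

[17] F. Gunsilius. Testability of instrument validity under continuous endogenous variables. arXiv:1806.09517.

[18] I. Shpitser, R. J. Evans, and T. S. Richardson. Acyclic linear SEMs obey the nested Markov property. *UAI*, 2018.

[19] R. J. Evans. Dependency in DAG models with hidden variables. *UAI*, 2021.

[20] I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

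[21] D. Chaum. The dining cryptographers problem. *Journal of Cryptology*, 1988.

[22] C. Cachin. An information-theoretic model for steganography. *Information and Computation*, 2004.

[23] J. Dhaene et al. The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics*, 2002.

[24] G. Pflug and A. Pichler. Time-consistent decisions and temporal decomposition of coherent risk functionals. *Mathematics of Operations Research*, 2016.

[25] M. Shaked and J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

[26] L. Leskelä and M. Vihola. Conditional convex orders and measurable martingale couplings. *Bernoulli*, 2017.

## A Proofs

### A.1 Proof of Theorem 1

Let $\mathbb B=\{0,1\}^{\mathbb N}$, with addition modulo 2 and the uniform distribution. We write $c\doteq c'$ if two sequences differ in finitely many coordinates. This relation is preserved by finite sums.

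**Lemma 1.** *Let $\rho$ be a probability distribution on the atomless distributions on $\mathbb R$. There are a map $d:\mathbb R\to\mathbb B$ and an atomless kernel $\kappa(\cdot\mid\mu,c)$ with the following property for $\rho$-almost every $\mu$. If $c\in\mathbb B$ is uniform and $W\sim\kappa(\cdot\mid\mu,c)$, then $W\sim\mu$ and $d(W)\doteq c$ almost surely.*

*Proof.* We choose maps $e_1,e_2,\ldots:\mathbb R\to\{0,1\}$ recursively. Put
$$b_k(\mu)=\max_E\big|\mu(e_k=1\mid E)-\tfrac12\big|,$$
where $E$ ranges over the finitely many cells generated by $e_1,\dots,e_{k-1}$ that have $\mu(E)>0$.

To choose $e_k$, label the intervals $I_l=[l/N,(l+1)/N)$, $l\in\mathbb Z$, with independent fair bits. Then $\mu(e_k=1\mid E)$ has mean $1/2$ and variance at most $\frac14\max_l\mu(I_l\mid E)$. This tends to zero as $N\to\infty$ because $\mu$ has no atoms. By dominated convergence and Fubini's theorem, some $N$ and some labelling give $\int b_k\,\mathrm d\rho\le2^{-k}$. Hence $\sum_kb_k(\mu)<\infty$ for $\rho$-almost every $\mu$. We call such $\mu$ good.

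Given a good $\mu$ and $c$, let $z\in\mathbb B$ contain $c$ in its odd coordinates and fresh fair bits in its even coordinates. Generate bits $y_1,y_2,\dots$ as follows. Let
$$\theta=\mu(e_k=1\mid e_1=y_1,\dots,e_{k-1}=y_{k-1}).$$
Start with $y_k=z_k$. If $\theta\ge1/2$, change a zero to one with probability $2\theta-1$. Otherwise, change a one to zero with probability $1-2\theta$. Finally, draw $W$ from $\mu(\cdot\mid e=y)$, using a disintegration that is measurable in $(\mu,y)$. This defines $\kappa$.

If $c$ is uniform, then $y_k=1$ has conditional probability $\theta$. So $y$ has the law of $e=(e_k)_k$ under $\mu$. It follows that $W\sim\mu$ and $e(W)=y$ almost surely. The $k$th bit is changed with probability at most $2b_k(\mu)$, so $y\doteq z$ by the Borel–Cantelli lemma. We let $d$ consist of the odd coordinates of $e$.

For almost every $c$, the value $W$ determines the fresh bits up to a countable set. Thus $\kappa(\cdot\mid\mu,c)$ has no atoms. Wherever it has an atom, and for all $\mu$ that are not good, we set $\kappa(\cdot\mid\mu,c)=\mu$. ∎

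*Proof of Theorem 1.* Let $\bar{\mathcal M}$ be an SCM on $\bar{\mathcal G}$ with latents $\mathbf U$. Let $\mu_j$ be the kernel of $V_j$ evaluated at its parents in $\bar{\mathcal G}$. In this proof, we count the observational setting as one of the regimes.

For $j\in\mathcal C$, apply Lemma 1 to a mixture, with positive weights, of the laws of $\mu_j$ under all regimes. This gives $d_j$ and $\kappa_j$. Splitting the coordinates into $n$ infinite classes identifies $\mathbb B$ with $\mathbb B^n$. We can thus write $d_i=(d_{ij})_{j\le n}$, with one component for each possible receiver $V_j$.

**Keys:** For each $j$, choose a spanning tree on $R(j)$ whose edges join variables with a common latent parent. For each edge, append an independent uniform key in $\mathbb B$ to such a parent. Let $k_{ij}$ be the sum of the keys on the edges at $i$ in this tree. It is a function of the enlarged latent parents of $V_i$ in $\mathcal G$. Every edge is counted twice, so
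$$\sum_{i\in R(j)}k_{ij}=0. \tag{4}$$
Working inward from the leaves recovers the edge keys from $(k_{ij})_{i\ne j}$, so the map between them is an invertible linear map in each coordinate. Hence all $k_{ij}$ with $i\ne j$ are uniform, mutually independent, and independent of $\mathbf U$.

**Messages:** For $i\in R(j)\setminus\{j\}$, encode the parents of $V_i$ in $\mathcal G$, without the keys, by a Borel injection into $\mathbb B$. Let $m_{ij}\in\mathbb B$ repeat each bit of this code on its own infinite set of coordinates and be zero elsewhere. Use disjoint sets for different $i$. Taking limits along these sets recovers all codes from any sequence that is $\doteq\sum_im_{ij}$.

Also choose a child $\mathrm{next}_j(i)\in R(j)$ of each such $i$. Following these children always leads to $j$.

**Kernels:** The variable $V_j$ first computes
$$z_j=k_{jj}+\sum_{i:\,\mathrm{next}_j(i)=j}d_{ij}(V_i),$$
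and decodes from it the parents of the other members of $R(j)$. It uses default values if decoding fails. It evaluates its kernel from $\bar{\mathcal M}$ at these values and its own parents, which gives a distribution $\hat\mu_j$.

If $j\notin\mathcal C$, we draw $V_j\sim\hat\mu_j$. If $j\in\mathcal C$, we draw $V_j\sim\kappa_j(\cdot\mid\hat\mu_j,c_j)$. Here $c_j=(c_{jl})_{l\le n}$ is given by
$$c_{jl}=k_{jl}+m_{jl}+\sum_{i:\,\mathrm{next}_l(i)=j}d_{il}(V_i)\qquad\text{if }j\in R(l)\setminus\{l\}, \tag{5}$$
and $c_{jl}$ is private uniform noise otherwise. Each kernel uses only parents in $\mathcal G$, and the kernels for $\mathcal C$ are atomless. This defines an SCM $\mathcal M$ on $\mathcal G$.

**Verification:** Fix a regime. We show by induction on $j$ that $(\mathbf U,H_j)$ has the same law as in $\bar{\mathcal M}$, and that $d_i(V_i)\doteq c_i$ almost surely for all $i\in\mathcal C$ with $i<j$.

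Assume this for $j$. Substituting Eq. (5) repeatedly into $z_j$ and using Eq. (4) gives
$$z_j\doteq\sum_{i\in R(j)}k_{ij}+\sum_{i\in R(j)\setminus\{j\}}m_{ij}=\sum_{i\in R(j)\setminus\{j\}}m_{ij}.$$
Hence $\hat\mu_j=\mu_j$ almost surely. This proves the step for $j\notin\mathcal C$, since a treatment set by the regime also has the same kernel in both models.

Let $j\in\mathcal C$. The history $H_j$ is a function of $\mathbf U$, private noise, and the keys $k_{il}$ with $i<j$ and $i\ne l$. The keys $k_{jl}$ with $l\neq j$ are therefore independent of $(\mathbf U,H_j)$. So $c_j$ is uniform given $(\mathbf U,H_j)$. By the induction hypothesis, $\mu_j$ almost surely avoids the exceptional set of Lemma 1. The lemma now shows that $V_j\sim\mu_j$ given $(\mathbf U,H_j)$ and that $d_j(V_j)\doteq c_j$. This completes the induction.

Observationally, the full propensity scores in $\mathcal M$ are $\hat\mu_j=\mu_j$. Their joint law with $\mathbf V$ is thus preserved too. Finally, every SCM on $\mathcal G$ is also an SCM on $\bar{\mathcal G}$, so the identified sets coincide. ∎

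### A.2 Proof of Theorem 2

It suffices to treat the upper bound. The lower bound follows by replacing $\varphi$ with $1-\varphi$.

**Lemma 2.** *Let $D$ consist of $V_j$ and all variables joined to it by a confounding path within $\{V_1,\dots,V_j\}$. Given $H_j$, the variable $V_j$ is independent of the latents that have no child in $D$.*

*Proof.* We use d-separation in the ancestral subgraph on $\mathbf U$ and $V_1,\dots,V_j$, where $V_j$ has no children. On an open path from a latent to $V_j$, every interior observed node is a collider. The path therefore alternates between latents and observed nodes. So its first observed node lies in $D$. ∎

For a bounded variable $Z$ with quantile function $q_Z$, define
$$L_Z(\theta)=\int_{1-\theta}^1q_Z(\tau)\,\mathrm d\tau=\max\{\mathbb E[bZ]:0\le b\le1,\ \mathbb E b=\theta\}. \tag{6}$$
We write $Z\preceq Z'$ if $L_Z\le L_{Z'}$, and use the same notation for distributions. This is the increasing convex order. It is equivalent to $\mathbb E(Z-c)_+\le\mathbb E(Z'-c)_+$ for all $c$ [25, Sec. 4.A]. By Jensen's inequality, any conditional expectation of $Z$ is $\preceq Z$.

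**Validity of the bounds:** Fix a compatible SCM. Let $f_j(h,\mathbf u)$ be the expected outcome when the model starts from $H_j=h$ and $\mathbf U=\mathbf u$ and then follows $g$.

Consider the treatments in $H_j$ and the variables joined to them by confounding paths within $H_j$. Let $\mathbf U^j$ collect the latent parents of all these variables. The sets $\mathbf U^j$ increase with $j$. Under the observational law, put
$$Z_j=\mathbb E[f_j(H_j,\mathbf U)\mid H_j,\mathbf U^j].$$
We prove by backward induction that
$$\mathrm{Law}(Z_j\mid H_j=h)\preceq\nu_j(h)\qquad\text{for almost every }h. \tag{7}$$
This is immediate for $j=n+1$. For $j=1$ it proves part (a), because $Z_1=Q(g,\mathcal M)$. If $V_j$ is not a treatment, the tower property gives $Z_j=\mathbb E[Z_{j+1}\mid H_j,\mathbf U^j]$.

*Confounded $V_j$.* For every $c$, Jensen's inequality and the induction hypothesis give
$$\mathbb E[(Z_j-c)_+\mid h]\le\mathbb E[(Z_{j+1}-c)_+\mid h]\le\iint(y-c)_+\,\nu_{j+1}(h,w)(\mathrm dy)\,\mathbb P_j(\mathrm dw\mid h).$$
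The right side equals $\int(y-c)_+\,\nu_j(h)(\mathrm dy)$.

*Clean $V_j$.* Here $\mathbf U^{j+1}=\mathbf U^j$, and Lemma 2 gives $V_j\perp\mathbf U^j\mid H_j$. Let $b=b(\mathbf U^j)\in[0,1]$ have mean $\theta$ given $h$. Then it also has mean $\theta$ given $(h,w)$. By Eq. (6),
$$\mathbb E[bZ_j\mid h]=\int\mathbb E[bZ_{j+1}\mid h,w]\,\mathbb P_j(\mathrm dw\mid h)\le\int L_{\nu_{j+1}(h,w)}(\theta)\,\mathbb P_j(\mathrm dw\mid h)=L_{\nu_j(h)}(\theta).$$
Maximizing over $b$ gives Eq. (7).

*Treatment $V_j$.* Let
$$\tilde Z=\mathbb E[f_{j+1}(H_j,g_j(H_j),\mathbf U)\mid H_j,\mathbf U^{j+1}].$$
Then $Z_j=\mathbb E[\tilde Z\mid H_j,\mathbf U^j]$. The latent parents of $V_j$ lie in $\mathbf U^{j+1}$, so $V_j\perp\mathbf U\mid H_j,\mathbf U^{j+1}$. Hence $Z_{j+1}=\tilde Z$ on the event $V_j=g_j(H_j)$.

Fix $h$ and write $\psi=\psi_{j,h}$. Let $F$ and $F_a$ be the distribution functions of $\tilde Z$ given $h$ and given $(h,a)$. With $r=\pi_j(a)/p\in[s^-,s^+]$, Bayes' rule gives
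$$F_a(y)=\mathbb E[r\,\mathbf 1\{\tilde Z\le y\}\mid h]\le\min\{s^+F(y),\,1-s^-(1-F(y))\}=\psi(F(y)).$$
Since $\psi$ is an increasing bijection of $[0,1]$, it follows that $F^{-1}\le F_a^{-1}\circ\psi$. Therefore
$$\int_{1-\theta}^1F^{-1}(\tau)\,\mathrm d\tau\le\int_0^1F_a^{-1}(u)\,\mathbf 1\{u>\psi(1-\theta)\}\,(\psi^{-1})'(u)\,\mathrm du.$$
The weight on the right is a nonnegative, nondecreasing step function because $\psi$ is concave. The integral is thus a nonnegative combination of the tail integrals in Eq. (6).

Since $p>0$, the induction hypothesis applies at $(h,a)$ for almost every $h$. So the integral can only increase when we replace $F_a^{-1}$ by $q_{j+1}(h,a,\cdot)$. It then equals $L_{\nu_j(h)}(\theta)$. Hence $Z_j\preceq\tilde Z\preceq\nu_j(h)$ given $h$, which proves Eq. (7).

**Sharpness of the bounds:** By Theorem 1, we may work on $\bar{\mathcal G}$. Let $U_0=(T_1,\xi_1,\dots,\xi_n)$ consist of independent uniform variables on $(0,1)$, and let all other latents be constant. Fix an integer $m$.

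We define the kernels together with *ranks* $T_j$, which are functions of $(H_j,U_0)$. Since $\mathcal G$ is linked, every treatment and every confounded variable can compute its rank. Given $H_j=h$, we proceed as follows.

- *Clean $V_j$.* Draw $V_j\sim\mathbb P_j(\cdot\mid h)$ and set $T_{j+1}=T_j$.

- *Treatment $V_j$.* Let $r=\psi_{j,h}'(T_j)$ be the right derivative. Choose $a$ with probability $pr$, and choose $a'\ne a$ with probability $\mathbb P_j(a'\mid h)(1-pr)/(1-p)$. If $p=1$, then $r=1$ and only $a$ occurs. Set $T_{j+1}=\psi_{j,h}(T_j)$ if $V_j=a$, and $T_{j+1}=\xi_j$ otherwise. The GMSM holds by Eq. (3).

- *Confounded $V_j$.* Take auxiliary variables $(W,T')\sim\mathbb P_j(\cdot\mid h)\otimes\mathrm{Unif}$. Then $Z=q_{j+1}(h,W,T')$ has law $\nu_j(h)$, with distribution function $F$. Its *randomized rank* $\tilde T$ is drawn uniformly from $[F(Z-),F(Z)]$. This variable is uniform and satisfies $q_j(h,\tilde T)=Z$ almost surely. Now draw $(V_j,T_{j+1})$ from the law of $(W,T')$ given $\lceil m\tilde T\rceil=\lceil mT_j\rceil$. To do so, draw $V_j$ with private noise, and let $T_{j+1}$ be the conditional quantile of $T'$ at level $\xi_j$. The kernel of $V_j$ is at most $m\,\mathbb P_j(\cdot\mid h)$, so it is atomless for $j\in\mathcal C$.

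In all three cases, a uniform $T_j$ yields $(V_j,T_{j+1})\sim\mathbb P_j(\cdot\mid h)\otimes\mathrm{Unif}$. For a treatment, this holds because $\int_0^1\psi'=1$ and $T_j$ has distribution function $\psi$ given $V_j=a$. By induction, the SCM induces $\mathbb P$ and is compatible.

Next, consider the regime $g$. Let $\mathbb P^g$ be the g-formula law, which follows $g$ at treatments and $\mathbb P_j$ elsewhere. The pairs $(H_j,T_j)$ form a Markov chain. A treatment step maps a uniform rank to one with density at most $1/s_0$, and the other steps are unchanged. Hence the law of $(H_j,T_j)$ under $g$ is at most $s_0^{-|\mathcal A|}\,\mathbb P^g\otimes\mathrm{Unif}$.

Let $D_j=q_j(H_j,T_j)$. Then $\mathbb E_gD_1=B^+(g)$ and $D_{n+1}=Y$. The increments behave as follows.

- At a treatment, $D_{j+1}=D_j$.
- At a clean variable, $\mathbb E_g[D_{j+1}\mid H_j,T_j]=D_j$.
- At a confounded variable, $|D_{j+1}-D_j|$ is at most the oscillation of $q_j(H_j,\cdot)$ on the grid cell of length $1/m$ that contains $T_j$. These $m$ oscillations sum to at most one.

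It follows that
$$|Q(g,\mathcal M)-B^+(g)|\le n\,s_0^{-|\mathcal A|}/m. \tag{8}$$
Letting $m\to\infty$ proves sharpness.

The constructions for the upper and lower bound use the same kernels at clean variables. A coin appended to $U_0$ can therefore select between them, and the resulting SCM is compatible. Varying the bias of the coin and $m$ gives every value strictly between the bounds. ∎

**Integrable outcomes:** By Eq. (1), the law of $\mathbf V$ under $g$ is at most $s_0^{-|\mathcal A|}\,\mathbb P^g$ in every compatible SCM. In the $L^1$ distance between quantile functions, mixing and averaging do not increase the mean distance, and a shift multiplies it by at most $1/s_0$. So $Q(g,\mathcal M)$ and $B^\pm(g)$ are Lipschitz in $\varphi\in L^1(\mathbb P^g)$, uniformly in $\mathcal M$. Rescaling and truncation extend the bounds and their sharpness to all such $\varphi$.

### A.3 Proof of Theorem 3

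We use the measurable form of Strassen's theorem [26]. Suppose two kernels into $[0,1]$ satisfy $\lambda_\omega\preceq\nu_\omega$ and have equal means for every $\omega$. Then there is a kernel $N(\cdot\mid\omega,z)$ with mean $z$ that maps $\lambda_\omega$ to $\nu_\omega$. The mean condition can be made to hold for every $z$, by using the point mass at $z$ wherever it fails.

**Inclusion:** Take a compatible SCM on $\mathcal G$ and put
$$z(x,a,\mathbf u)=\mathbb E[f_{t+1}(x,a,\mathbf U)\mid X=x,\mathbf U^{t+1}=\mathbf u^{t+1}].$$
Since $A\perp\mathbf U\mid X,\mathbf U^{t+1}$, we have $Z_{t+1}=z(X,A,\mathbf U)$.

The steps for confounded and clean variables in Appendix A.2 use no sensitivity constraint. Hence $\mathrm{Law}(Z_{t+1}\mid x,a)\preceq\nu_{x,a}$ almost everywhere. Both distributions have mean $\mathbb E[Y\mid x,a]$.

Keep the law of $(\mathbf U,X)$ and the treatment kernel, and draw $\tilde Y\sim N(\cdot\mid X,A,z(X,A,\mathbf U))$. This SCM is compatible with the basic problem. It satisfies
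$$\mathbb E[\tilde Y\mid x,do(a)]=\mathbb E[z(x,a,\mathbf U)\mid X=x]=\mathbb E[Y\mid x,do(a)].$$

**Density:** Take a compatible SCM for the basic problem, with latent $\tilde U$. We build an SCM on $\bar{\mathcal G}$.

Draw the variables in $X$ from their kernels $\mathbb P_j$. Use uniform variables in $U_0$ to generate $\tilde U$ from its law given $X$, and draw $A$ from its kernel in the basic SCM. Use further uniform variables in $U_0$ to generate $\tilde Y$ given $(X,A,\tilde U)$ and its randomized rank $T_{t+1}$ with respect to $\nu_{X,A}$.

Observationally, $T_{t+1}$ is uniform given $(X,A)$, and $q_{t+1}(X,A,T_{t+1})=\tilde Y$ almost surely. Continue with the construction of Appendix A.2. The resulting SCM induces $\mathbb P$ and has the same law of $(X,\pi_t)$ as the basic SCM. It is thus compatible.

Let $\eta_m(x,a,\tau)$ be the expected outcome when the construction starts from $H_{t+1}=(x,a)$ and $T_{t+1}=\tau$. The argument for Eq. (8), now without treatment steps, gives
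$$\mathbb E\,|\eta_m(X,A,T_{t+1})-\tilde Y|\le n/m.$$

Let $g^*$ be the regime that draws $A$ from $\mathbb P_t(\cdot\mid X)$. By overlap, the law of $(X,A,\tilde Y,T_{t+1})$ under $g^*$ is absolutely continuous with respect to its observational law. Neither law depends on $m$, and the integrand is bounded. Hence
$$\mathbb E_{g^*}|\eta_m(X,A,T_{t+1})-\tilde Y|\to0.$$
This expectation bounds the $L^1(\mathbb P^{X,A})$ distance between $\mathbb E[Y\mid x,do(a)]$ and $\mathbb E[\tilde Y\mid x,do(a)]$. Finally, the law of $\mathbf V$ under $g^*$ determines $\mathbb E[Y\mid x,do(a)]$ almost everywhere. So Theorem 1, applied with $g^*$, transfers each of these SCMs to $\mathcal G$. ∎

### A.4 Proof of Theorem 4

**(i) ⇒ (ii):** The bound is valid by Theorem 2. By Theorem 3, it suffices to attain it in the basic problem, which we do as in [2].

Let $T$ be uniform and independent of $X$. Let $p=\mathbb P_t(1\mid x)$, let $\psi$ be the map in Eq. (2) for $a=1$, and set $\pi_t(1)=p\,\psi'(T)$. Given $x$ and $A=1$, the distribution function of $T$ is $\psi$. Given $x$ and $A=0$, it is
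$$\chi(\tau)=\frac{\tau-p\,\psi(\tau)}{1-p}.$$
Under the MSM, $\chi$ first has slope $s_t^-(0,x)$ and then slope $s_t^+(0,x)$. It is therefore the map used for the lower bound at $a=0$. Set $\tilde Y=q_{t+1}(x,1,\psi(T))$ if $A=1$, and $\tilde Y=q_{t+1}(x,0,\chi(T))$ if $A=0$. This SCM is compatible and attains $B^+(1)$ and $B^-(0)$ together.

**(ii) ⇒ (i):** Suppose that $\mathcal G$ is not linked. Then $\mathcal K\ne\emptyset$, and we let $i=\min\mathcal K$. Some latent parent of $A$ has a child in $R(i)$. If $i\in R(j)$ for every $j\in\mathcal K$, then $R(i)\subseteq R(j)$ for all these $j$, and this latent would make $\mathcal G$ linked. We can thus fix $j\in\mathcal K$ with $i\notin R(j)$.

Under $\mathbb P$, let all variables be independent, with $A$ a fair coin and the others uniform on $(0,1)$. Put $\gamma=(\Gamma-1)/(\Gamma+1)$ and $\theta=(1-\gamma)/2$, so that $s^\pm=1\pm\gamma$. Define
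$$E_1=\{V_i\le\theta\},\qquad E_0=\{V_j\le\theta\},\qquad Y=A\,\mathbf 1_{E_1}+(1-A)(1-\mathbf 1_{E_0}).$$
Since $\psi(1/2)=1-\theta$, Algorithm 1 bounds the probability of $E_a$ under $do(a)$ from above by $1/2$. Hence $B^+(1)-B^-(0)=0$.

Let $\mathbb Q_a$ be the law of $(\mathbf U,\mathbf V)$ under $do(a)$, with expectation $\mathbb E_a$. If the bound were sharp, some sequence of compatible SCMs would have $\mathbb Q_a(E_a)\to1/2$ for both $a$.

Write $2\pi_t(1)=1+\gamma S$, where $|S|\le1$ and $\mathbb ES=0$. Compatibility gives
$$\theta=\mathbb E_1[(1+\gamma S)\mathbf 1_{E_1}]=\mathbb E_0[(1-\gamma S)\mathbf 1_{E_0}].$$
With the signs $\zeta_1=1-2\cdot\mathbf 1_{E_1}$ and $\zeta_0=2\cdot\mathbf 1_{E_0}-1$, it follows that
$$\mathbb E_1[S\zeta_1]\to1\qquad\text{and}\qquad\mathbb E_0[S\zeta_0]\to1. \tag{9}$$

Let $\mathbf U'$ be the latents with a child in $R(j)$, and let $\mathbf U''$ be the others. Put $S''=\mathbb E[S\mid X,\mathbf U'']$. The law of $(X,\mathbf U)$ is the same in all regimes.

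*First limit.* Under $\mathbb Q_1$, we claim that $V_i$ is independent of the latent parents of $A$ given $(X,\mathbf U'')$. Consider an open path from such a parent in $\mathbf U'$ to $V_i$, in the subgraph on $\mathbf U$ and $V_1,\dots,V_i$ with $A$ deleted. Let $V_k$ be the first post-treatment variable on the path. Before $V_k$, the path must alternate between latents in $\mathbf U'$ and colliders in $X$. It therefore enters $V_k$ from a latent in $\mathbf U'$, and $V_k$ is confounded. So $k=i$. But then $V_i$ shares a latent with a member of $R(j)$, which gives $i\in R(j)$. This contradiction proves the claim.

The variable $S$ is a function of $X$ and the latent parents of $A$. Hence $\mathbb E_1[S\zeta_1]=\mathbb E_1[S''\zeta_1]\le\mathbb E|S''|$. By Eq. (9), $\mathbb E|S''|\to1$, and so
$$\mathbb E(S-S'')^2=\mathbb ES^2-\mathbb E(S'')^2\le1-(\mathbb E|S''|)^2\to0.$$

*Second limit.* Lemma 2, applied to the graph with $A$ deleted, gives $V_j\perp\mathbf U''\mid H_j$ under $\mathbb Q_0$. The density of $\mathbb P(\cdot\mid A=0)$ with respect to the law of $\mathbf V$ under $\mathbb Q_0$ lies in $[1-\gamma,1+\gamma]$. Thus, under $\mathbb Q_0$, both $E_0$ and its complement have probability at least $\theta/\Gamma$ given $H_j$. Therefore
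$$\mathbb E_0[S''\zeta_0]=\mathbb E_0\big[S''\,\mathbb E_0[\zeta_0\mid H_j]\big]\le1-2\theta/\Gamma.$$
Together with $\mathbb E(S-S'')^2\to0$, this contradicts the second limit in Eq. (9). The sharp upper bound is therefore strictly smaller than $B^+(1)-B^-(0)$. ∎
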